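# A Short Proof of the Sure Screening Property for the Nonparametric Quantile Partial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia and Ming introduced a screening procedure based on a nonparametric quantile partial correlation (NQPC-SIS), together with exponential bounds for its uniform estimation error and its sure screening probability. We give a short proof of their theorem. It compares the dual solution of the quantile regression with one explicit feasible point and applies Bernstein's inequality once, to a single random vector. Neither empirical process theory nor a convergence rate for a regression coefficient is needed. We work under a subset of the original conditions. These include independent observations, nonrandom conditional sets, compactly supported predictors and two-sided density bounds, and, for sure screening, the original signal and spline approximation conditions. With $L_n$ basis functions and at most $r_n=o(n^{\kappa})$ conditional variables, an error of order $r_nn^{-\kappa}$ has probability at most $2\exp(-cL_n^{-3}n^{1-2\kappa})$ for each predictor. This implies the original bound.

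**Keywords:** ultrahigh dimensional screening; quantile partial correlation; regression rank scores; sure screening property

**MSC:** 62H30; 62G08

## 1. Introduction

Variable screening reduces a very large collection of predictors by ranking them according to a utility that is cheap to compute. Since the work of [1], its basic guarantee has been the sure screening property: with high probability, no active predictor is discarded. A marginal utility can miss a predictor whose effect is masked by other variables. For this reason, Ref. [2] screened with the quantile partial correlation of [3], which first removes the linear effect of a set of conditional variables. Xia and Ming [4] replaced the linear adjustments by additive spline fits. The main result of [4], its Theorem 1, establishes uniform convergence and sure screening for the resulting procedure.

The difficulty in that theorem is that the utility is a discontinuous function of the fitted quantile regression coefficients. The proof in [4] first bounds the errors of the least squares and quantile regression coefficients, using matrix perturbation, Knight's identity, symmetrization, contraction and Massart's concentration inequality. It then controls the discontinuous score over a neighborhood of the population coefficient. The argument takes eleven auxiliary lemmas and builds on [2,5]. For linear adjustments, Ref. [6] revised the argument of [2] and extended it to dependent data, again by first estimating the coefficients. We know of no other proof of the theorem in [4].

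This paper takes a different route, in three steps. First, we select a narrow band of observations whose population residuals are near zero. The band is defined on the conditional probability scale, so membership is independent of the predictors. Second, we alter the population scores inside the band to make them exactly orthogonal to the design. This gives a feasible point of the dual quantile regression problem, and optimality forces the dual solution to be close to the population scores on average. Third, the utility is, up to a few ties, linear in the dual solution, so the theorem follows. The only probabilistic estimate is for one sample mean.

The ingredients have known antecedents. The dual solution is the vector of regression rank scores of [7]; see also [8]. Dual scores and the count of interpolated observations are used in growing dimension in [9,10], and Ref. [11] recently applied the same duality to panel quantile regression. Setting aside the observations outside a band goes back to the algorithm of [12]. Building a dual certificate by a least squares correction is familiar from sparse recovery [13]. The passage from a weighted to an unweighted score error is the margin argument of [14], and Lemma 1 below uses the bounded perturbation device of [15]. Our contribution is to combine these ideas into a direct proof.

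Section 2 recalls the procedure. Section 3 states the conditions and results and compares them with those of [4]. Section 4 concludes, and Appendix A contains all proofs.

## 2. Methodology

### 2.1. A Preliminary

Fix $\tau\in(0,1)$ and put $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $Y$ be the response and $\mathbf X=(X_1,\dots,X_{p_n})^T$ the predictors, with $\mathrm EX_j=0$. Each $j$ has a nonrandom conditional set $\mathcal S_j$, and $r_n=\max_j|\mathcal S_j|\ge1$.

Let $m_j^0=\sum_{k\in\mathcal S_j}m_{jk}^0(X_k)$ and $g_j^0=\sum_{k\in\mathcal S_j}g_{jk}^0(X_k)$ be the population additive quantile regression of $Y$ and the additive mean regression of $X_j$ on $\mathbf X_{\mathcal S_j}$, with $\mathrm Eg_{jk}^0(X_k)=0$. The nonparametric quantile partial correlation of [4] is

$$
\varrho_j=\frac{\mathrm E\{\psi_\tau(Y-m_j^0)(X_j-g_j^0)\}}{\sqrt{\tau(1-\tau)}\,\sigma_{j,0}},\qquad \sigma_{j,0}^2=\mathrm E(X_j-g_j^0)^2 .
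$$

### 2.2. The NQPC-SIS Procedure

Let $\mathbf B(X_k)=(B_1(X_k),\dots,B_{L_n}(X_k))^T$ be the normalized and centered spline basis for $X_k$. We use only three of the basis properties recorded in [4] (Section 2.2 and display (9), the latter taken from [16,17]). For a constant $C_1>0$,

$$
\|B_l\|_\infty\le1,\qquad \mathrm E\mathbf B(X_k)=\mathbf 0,\qquad \lambda_{\min}\big(\mathrm E\{\mathbf B(X_k)\mathbf B(X_k)^T\}\big)\ge C_1L_n^{-1}. \tag{1}
$$

These are in force throughout; Remark 1 exhibits such a basis.

Stack the vectors $\mathbf B(X_k)$, $k\in\mathcal S_j$, into $\mathbf B_j$. Let $\boldsymbol\alpha_j^0$ minimize $\mathrm E\{\rho_\tau(Y-\mathbf B_j^T\boldsymbol\alpha)-\rho_\tau(Y)\}$, and let $\boldsymbol\theta_j^0$ minimize $\mathrm E(X_j-\mathbf B_j^T\boldsymbol\theta)^2$. The spline version of $\varrho_j$ is

$$
\varrho_j^*=\frac{\mathrm E\{\psi_\tau(Y-\mathbf B_j^T\boldsymbol\alpha_j^0)(X_j-\mathbf B_j^T\boldsymbol\theta_j^0)\}}{\sqrt{\tau(1-\tau)}\,\sigma_j},\qquad \sigma_j^2=\mathrm E(X_j-\mathbf B_j^T\boldsymbol\theta_j^0)^2 .
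$$

Given $n$ independent copies of $(Y,\mathbf X)$, write $\mathbb P_n$ for the average over $i=1,\dots,n$. Let $\widehat{\boldsymbol\alpha}_j$ and $\widehat{\boldsymbol\theta}_j$ be any measurable minimizers of $\mathbb P_n\rho_\tau(Y-\mathbf B_j^T\boldsymbol\alpha)$ and $\mathbb P_n(X_j-\mathbf B_j^T\boldsymbol\theta)^2$. The estimator is

$$
\widehat\varrho_j=\frac{\mathbb P_n\{\psi_\tau(Y-\mathbf B_j^T\widehat{\boldsymbol\alpha}_j)(X_j-\mathbf B_j^T\widehat{\boldsymbol\theta}_j)\}}{\sqrt{\tau(1-\tau)}\,\widehat\sigma_j},\qquad \widehat\sigma_j^2=\mathbb P_n(X_j-\mathbf B_j^T\widehat{\boldsymbol\theta}_j)^2,
$$

with $\widehat\varrho_j=0$ if $\widehat\sigma_j=0$. Put $u_j=|\varrho_j|$, $u_j^*=|\varrho_j^*|$ and $\widehat u_j=|\widehat\varrho_j|$. NQPC-SIS retains the set

$$
\widehat{\mathcal M}_{\nu_n}=\{j:\widehat u_j\ge\nu_n\}.
$$

The set of active predictors is $\mathcal M_*$, and $s_n=|\mathcal M_*|$.

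## 3. Theoretical Properties

We write $\|\cdot\|$ for the Euclidean norm, and $\mathbf G\succeq\mathbf H$ when $\mathbf G-\mathbf H$ is positive semidefinite. We keep the labels of the conditions in [4] but list only the parts that we use. As in the proofs of [4], all bounds are uniform in $j$ and $n$, and the neighborhoods have a fixed radius $\eta>0$.

The first group of conditions concerns spline approximation and signal strength.

**(B1)** For constants $C_g,C_m>0$ and $d>1/2$, and all $k\in\mathcal S_j$, we have $|g_{jk}^0-\mathbf B^T\boldsymbol\theta_{jk}^0|\le C_gL_n^{-d}$ and $|m_{jk}^0-\mathbf B^T\boldsymbol\alpha_{jk}^0|\le C_mL_n^{-d}$ on the support of $X_k$. Here $\boldsymbol\theta_{jk}^0$ and $\boldsymbol\alpha_{jk}^0$ are the blocks of $\boldsymbol\theta_j^0$ and $\boldsymbol\alpha_j^0$.

**(B2)** $\sigma_j^2\ge c_{\sigma,\min}>0$ and $0<\sigma_{j,0}^2\le\tilde c_{\sigma,\max}$.

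**(B3)** The conditional density of $Y$ given $(X_j,\mathbf X_{\mathcal S_j})$ is at most $\bar c_f$ on $|y-\mathbf B_j^T\boldsymbol\alpha_j^0|\le\eta$.

**(B4)** $\min_{j\in\mathcal M_*}u_j\ge C_0r_nn^{-\kappa}$ for some $C_0>0$ and $0<\kappa<1/2$.

**Proposition 1.** *Under (B1)–(B3), if $C_mr_nL_n^{-d}\le\eta$, then $|u_j-u_j^*|\le M_{1*}r_nL_n^{-d}$ for every $j$, where*

$$
M_{1*}=\frac{2C_g+\tilde c_{\sigma,\max}^{1/2}\,\bar c_fC_m}{\sqrt{\tau(1-\tau)c_{\sigma,\min}}}.
$$

This estimate, with the same constant, appears in [4]. We reprove it so that the paper is self-contained. The remaining conditions are as follows.

**(C1)** The predictors have a compact support $[a,b]$.

**(C2)** The density of $\mathbf X$ on $[a,b]^{p_n}$ lies between positive numbers $b_{1f}$ and $b_{2f}$. Only their ratio needs to be independent of $n$.

**(C4)** $Y$ has a conditional density given $\mathbf X$, which lies in $[c_{3f},c_{4f}]\subset(0,\infty)$ on $|y-\mathbf B_j^T\boldsymbol\alpha_j^0|\le\eta$.

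**(C5)** $|\mathbf B_j^T\boldsymbol\theta_j^0|\le M_2$ almost surely, and $\sigma_j^2\ge M_3>0$.

**(C6)** $L_n^{-d}\le C_0(1-\xi)n^{-\kappa}/M_{1*}$ for some $\xi\in(0,1)$.

We do not need the tail condition (C3) of [4], the Lipschitz continuity in its (C4), or the bound on $\mathbf B_j^T\boldsymbol\alpha_j^0$ in its (C5).

**Lemma 1.** *Under (C1) and (C2), $\lambda_{\min}(\mathrm E\{\mathbf B_j\mathbf B_j^T\})\ge\lambda_n:=C_1b_{1f}b_{2f}^{-1}L_n^{-1}$.*

The corresponding bound in [4] decays exponentially in $|\mathcal S_j|$. We now state the main result.

**Theorem 1.** *Suppose that (C1), (C2), (C4) and (C5) hold, that $0<\kappa<1/2$, and that $r_nn^{-\kappa}\to0$.*

*(i) For every $C>0$ there is a constant $c>0$ such that, for all sufficiently large $n$,*

$$
P\Big(\max_{1\le j\le p_n}|\widehat u_j-u_j^*|\ge Cr_nn^{-\kappa}\Big)\le2p_n\exp(-cL_n^{-3}n^{1-2\kappa}).
$$

*(ii) Suppose also that (B1)–(B4) and (C6) hold, and let $\nu_n=\widetilde C_0r_nn^{-\kappa}$ with $\widetilde C_0\le C_0\xi/2$. Then there is a constant $c>0$ such that, for all sufficiently large $n$,*

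$$
P\big(\mathcal M_*\subset\widehat{\mathcal M}_{\nu_n}\big)\ge1-2s_n\exp(-cL_n^{-3}n^{1-2\kappa}).
$$

Theorem 1 contains both parts of Theorem 1 of [4]. That theorem has the same conclusions with $2\exp(-cL_n^{-3}n^{1-2\kappa})$ replaced by

$$
7\exp\big(-c_6^*a_0^{2r_n}r_n^2n^{1-4\kappa}\big)+\big[116(r_nL_n)^2+60r_nL_n+10\big]\exp\big(-c_{14}^*a_0^{2r_n}L_n^{-3}n^{1-2\kappa}\big), \tag{2}
$$

where $a_0\in(0,1/2)$ is a constant. With $c_{14}^*=c$, the second term of (2) alone exceeds our bound. Moreover, Ref. [4] assumes $a_0^{-2r_n}r_n^3L_nn^{-\kappa}\to0$, which implies $r_nn^{-\kappa}\to0$. Its other growth condition is not needed here. (Its statement also mentions a condition (B5), which is not defined there.)

The first term of (2) does not tend to zero when $\kappa\ge1/4$. In contrast, part (ii) gives sure screening whenever its conditions hold and $\log(2s_n)=o(L_n^{-3}n^{1-2\kappa})$.

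The bound on the selected model size in [4] follows as well.

**Theorem 2.** *Under the conditions of Theorem 1(i), let $\nu_n=\widetilde C_0r_nn^{-\kappa}$ with $\widetilde C_0>0$, and suppose that $\sum_ju_j^*=O(n^\varsigma)$. Then there are constants $C_*,c>0$ such that, for all sufficiently large $n$,*

$$
P\big(|\widehat{\mathcal M}_{\nu_n}|\le C_*r_n^{-1}n^{\kappa+\varsigma}\big)\ge1-2p_n\exp(-cL_n^{-3}n^{1-2\kappa}).
$$

**Remark 1.** The utilities depend on the basis only through its span, and the space of centered splines has a basis satisfying (1). Let $\mathbf N$ be the vector of $L_n+1$ B-splines of a fixed degree on quasi-uniform knots. Then $\|\mathbf N\|\le1$, and $\lambda_{\min}(\mathrm E\{\mathbf N(X_k)\mathbf N(X_k)^T\})\ge C_1L_n^{-1}$ when the density of $X_k$ is bounded below [17]. Take $\mathbf B=\mathbf O^T\mathbf N$, where the columns of $\mathbf O$ form an orthonormal basis of the orthogonal complement of $\mathrm E\mathbf N(X_k)$. All three properties in (1) follow.

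## 4. Concluding Remarks

The NQPC depends on the quantile regression only through its scores, and duality controls the scores directly. This removes the coefficient estimates and the uniform bounds that make up most of the earlier proof. Like the theorem in [4], our results concern nonrandom conditional sets. They do not cover the data-driven sets in the iterative algorithm of that paper.

## Appendix A. Technical Proofs

We twice use the following inequality. If $s,s'>0$ and $|x|\le s$, then

$$
\Big|\frac xs-\frac{x'}{s'}\Big|=\frac1{s'}\Big|(x-x')+\frac xs(s'-s)\Big|\le\frac{|x-x'|+|s-s'|}{s'}. \tag{A1}
$$

For a fixed $j$, we abbreviate

$$
\epsilon=Y-\mathbf B_j^T\boldsymbol\alpha_j^0,\qquad Z=X_j-\mathbf B_j^T\boldsymbol\theta_j^0,\qquad N=\mathrm E\{\psi_\tau(\epsilon)Z\}.
$$

Thus $\sqrt{\tau(1-\tau)}\,\varrho_j^*=N/\sigma_j$.

**Proof of Proposition 1.** Let $Z_0=X_j-g_j^0$, $N_0=\mathrm E\{\psi_\tau(Y-m_j^0)Z_0\}$ and $\delta=r_nL_n^{-d}$. By (B1), $|Z-Z_0|\le C_g\delta$, and hence $|\sigma_j-\sigma_{j,0}|\le C_g\delta$.

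The scores $\psi_\tau(Y-m_j^0)$ and $\psi_\tau(\epsilon)$ differ only if $Y$ lies between $m_j^0$ and $\mathbf B_j^T\boldsymbol\alpha_j^0$. By (B1) and (B3), this has probability at most $\bar c_fC_m\delta$ given $(X_j,\mathbf X_{\mathcal S_j})$. Therefore

$$
|N_0-N|\le\bar c_fC_m\delta\,\sigma_{j,0}+C_g\delta .
$$

Since $|N_0|\le\sigma_{j,0}$, (A1) and (B2) give $|\varrho_j-\varrho_j^*|\le M_{1*}\delta$. □

**Proof of Lemma 1.** Let $\mu$ be the uniform distribution on $[a,b]^{p_n}$, and let $\beta$ be the volume of this cube. Since $\mathrm{var}(f)=\min_c\mathrm E(f-c)^2$, condition (C2) gives

$$
\beta b_{1f}\,\mathrm{var}_\mu(f)\le\mathrm{var}(f)\le\beta b_{2f}\,\mathrm{var}_\mu(f)
$$

for every bounded function $f$ of $\mathbf X$. Take $f=\sum_{k\in\mathcal S_j}f_k$ with $f_k=\boldsymbol\gamma_k^T\mathbf B(X_k)$. The $f_k$ are independent under $\mu$, so (1) yields

$$
\mathrm Ef^2\ge\beta b_{1f}\sum_k\mathrm{var}_\mu(f_k)\ge\frac{b_{1f}}{b_{2f}}\sum_k\mathrm{var}(f_k)\ge\lambda_n\sum_k\|\boldsymbol\gamma_k\|^2. \qquad\square
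$$

The only concentration result we use is the following standard inequality.

**Lemma A1** (Bernstein's inequality for vectors; the Bernstein form of Theorem 3.4 in [18])**.** *Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ be independent copies of a centered random vector $\boldsymbol\zeta$ in a Euclidean space, with $\|\boldsymbol\zeta\|\le R$ and $\mathrm E\|\boldsymbol\zeta\|^2\le V$. Then, for $h>0$,*

$$
P(\|\mathbb P_n\boldsymbol\zeta\|\ge h)\le2\exp\Big(-\frac{nh^2}{2(V+Rh)}\Big).
$$

The next lemma is deterministic. Call $v\in[\tau-1,\tau]^n$ *feasible* if $\mathbb P_n(v\mathbf B_j)=\mathbf 0$, and put $\widehat\epsilon=Y-\mathbf B_j^T\widehat{\boldsymbol\alpha}_j$.

**Lemma A2.** *There is a feasible $\widehat v$ with $\widehat v_i=\psi_\tau(\widehat\epsilon_i)$ whenever $\widehat\epsilon_i\ne0$. For every feasible $v$,*

$$
\mathbb P_n\{|\widehat v-\psi_\tau(\epsilon)|\,|\epsilon|\}\le\mathbb P_n\{|v-\psi_\tau(\epsilon)|\,|\epsilon|\}. \tag{A2}
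$$

**Proof of Lemma A2.** The first assertion says that zero is a subgradient of the convex sample criterion at its minimizer $\widehat{\boldsymbol\alpha}_j$. For the second, note that

$$
\{\psi_\tau(x)-s\}x=|\psi_\tau(x)-s|\,|x|\qquad\text{for all }x\in\mathbb R,\ s\in[\tau-1,\tau].
$$

In particular, $(\widehat v_i-v_i)\widehat\epsilon_i\ge0$ for every $i$. Since $\epsilon-\widehat\epsilon$ is linear in $\mathbf B_j$, feasibility gives

$$
\mathbb P_n\{(\widehat v-v)\epsilon\}=\mathbb P_n\{(\widehat v-v)\widehat\epsilon\}\ge0 .
$$

By the same identity, the left-hand side here equals the right-hand side of (A2) minus its left-hand side. □

**Lemma A3.** *Under (C1), (C2), (C4) and (C5), there are constants $c_0,t_0>0$ such that, for all $n$, all $j$ and $0<t\le t_0$,*

$$
P(|\widehat\varrho_j-\varrho_j^*|\ge t)\le2\exp\big(-c_0nt^2r_n^{-2}L_n^{-3}\big).
$$

**Proof of Lemma A3.** Set

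$$
q=r_nL_n,\qquad K=(q/\lambda_n)^{1/2},\qquad M=\max(|a|,|b|)+M_2,\qquad \mathbf W=(\mathrm E\{\mathbf B_j\mathbf B_j^T\})^{-1/2}\mathbf B_j .
$$

If $\mathcal S_j$ is empty, all terms involving $\mathbf W$ are absent. By (1), Lemma 1 and (C5),

$$
\mathrm E\{\mathbf W\mathbf W^T\}=\mathbf I,\qquad \mathrm E\|\mathbf W\|^2\le q,\qquad \|\mathbf W\|\le K,\qquad |Z|\le M .
$$

Also $K\ge1$, because $\lambda_n\le1$. The first-order conditions for $\boldsymbol\theta_j^0$ and $\boldsymbol\alpha_j^0$ are $\mathrm E\{Z\mathbf W\}=\mathbf 0$ and $\mathrm E\{\psi_\tau(\epsilon)\mathbf W\}=\mathbf 0$; the latter uses $P(\epsilon=0)=0$. Fix $0<h<\min(1,\,c_{3f}\eta,\,M_3/2)$.

*Step 1: the band.* Let $F(\cdot|\mathbf X)$ be the conditional distribution function of $Y$, and define

$$
U=F(Y|\mathbf X)-F(\mathbf B_j^T\boldsymbol\alpha_j^0|\mathbf X),\qquad \chi=I(|U|\le h),\qquad \phi=(1-\chi)\psi_\tau(\epsilon)+\chi\big(\tau-\tfrac12\big).
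$$

By (C4), $U$ has the sign of $\epsilon$, $|U|\ge c_{3f}\min(|\epsilon|,\eta)$, and $|U|\le c_{4f}|\epsilon|$ when $|\epsilon|\le\eta$. Hence

$$
|\epsilon|\le h/c_{3f}\ \text{ if }\chi=1,\qquad |\epsilon|\ge h/c_{4f}\ \text{ if }\chi=0. \tag{A3}
$$

Given $\mathbf X$, the variable $U$ is uniform on an interval of length one, which contains $[-h,h]$ by (C4). So $\mathrm E(\chi|\mathbf X)=2h$, and $\phi-\psi_\tau(\epsilon)=\chi\{I(U<0)-\frac12\}$ has conditional mean zero. Consequently, the random vector

$$
\mathbf T=\big(\chi\mathbf W\mathbf W^T,\ 2K\phi\mathbf W,\ Z\mathbf W,\ \chi,\ \psi_\tau(\epsilon)Z,\ Z^2\big)
$$

has mean $(2h\mathbf I,\mathbf 0,\mathbf 0,2h,N,\sigma_j^2)$. Its matrix block carries the Frobenius norm.

*Step 2: one concentration bound.* With $A_1=3+M+M^2$, we have $\|\mathbf T\|\le A_1K(1+\|\mathbf W\|)$. Lemma A1 therefore applies to $\mathbf T-\mathrm E\mathbf T$ with $R=4A_1K^2$ and $V=4A_1^2K^2q\ge Rh$. The event $\mathcal E=\{\|\mathbb P_n\mathbf T-\mathrm E\mathbf T\|\le h\}$ thus satisfies

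$$
P(\mathcal E^c)\le2\exp\Big(-\frac{nh^2}{16A_1^2K^2q}\Big). \tag{A4}
$$

From now on we work on $\mathcal E$. Reading off the six blocks gives

$$
\begin{gathered}
\mathbf G:=\mathbb P_n(\chi\mathbf W\mathbf W^T)\succeq h\mathbf I,\qquad \|\mathbb P_n(\phi\mathbf W)\|\le\frac h{2K},\qquad \|\mathbb P_n(Z\mathbf W)\|\le h,\\
\mathbb P_n\chi\le3h,\qquad |\mathbb P_n\{\psi_\tau(\epsilon)Z\}-N|\le h,\qquad |\mathbb P_nZ^2-\sigma_j^2|\le h .
\end{gathered}
$$

*Step 3: a feasible point.* Define

$$
v_i=\phi_i-\chi_i\mathbf W_i^T\mathbf G^{-1}\mathbb P_n(\phi\mathbf W).
$$

Then $\mathbb P_n(v\mathbf W)=\mathbf 0$. If $\chi_i=0$, then $v_i=\psi_\tau(\epsilon_i)$. If $\chi_i=1$, then

$$
\big|v_i-\big(\tau-\tfrac12\big)\big|\le K\cdot\frac1h\cdot\frac h{2K}=\frac12 .
$$

So $v$ is feasible, and by (A3) the right-hand side of (A2) is at most $(h/c_{3f})\mathbb P_n\chi$. Splitting the sample according to $\chi$, and using (A3) and (A2), we obtain

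$$
\mathbb P_n|\widehat v-\psi_\tau(\epsilon)|\le\mathbb P_n\chi+\frac{c_{4f}}h\,\mathbb P_n\{|\widehat v-\psi_\tau(\epsilon)|\,|\epsilon|\}\le3\Big(1+\frac{c_{4f}}{c_{3f}}\Big)h. \tag{A5}
$$

*Step 4: the correlation.* The vector $\widehat Z=X_j-\mathbf B_j^T\widehat{\boldsymbol\theta}_j$ is the least squares residual of $Z$ on $\mathbf W$. Since $\mathbb P_n(\mathbf W\mathbf W^T)\succeq\mathbf G\succeq h\mathbf I$,

$$
0\le\mathbb P_nZ^2-\widehat\sigma_j^2=\mathbb P_n(Z\mathbf W)^T\{\mathbb P_n(\mathbf W\mathbf W^T)\}^{-1}\mathbb P_n(Z\mathbf W)\le h .
$$

Thus $|\widehat\sigma_j^2-\sigma_j^2|\le2h$, which gives $\widehat\sigma_j>0$ and $|\widehat\sigma_j-\sigma_j|\le2hM_3^{-1/2}$.

Put $\widetilde N=\mathbb P_n(\widehat v\widehat Z)$, so that $|\widetilde N|\le\widehat\sigma_j$. Feasibility gives $\widetilde N=\mathbb P_n(\widehat vZ)$, and then (A5) gives $|\widetilde N-N|\le h+3M(1+c_{4f}/c_{3f})h$. By (A1),

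$$
\Big|\frac{\widetilde N}{\widehat\sigma_j}-\frac N{\sigma_j}\Big|\le A_2h,\qquad A_2=M_3^{-1/2}\Big\{1+3M\Big(1+\frac{c_{4f}}{c_{3f}}\Big)+2M_3^{-1/2}\Big\}. \tag{A6}
$$

It remains to replace $\widehat v$ by $\psi_\tau(\widehat\epsilon)$. Almost surely, at most $q$ of the $\widehat\epsilon_i$ vanish. Indeed, if $q+1$ of them vanish, the corresponding responses lie in a proper subspace of $\mathbb R^{q+1}$ determined by the predictors. This has probability zero for each choice of indices, because the responses have a conditional joint density. The Cauchy–Schwarz inequality now gives

$$
|\mathbb P_n\{\psi_\tau(\widehat\epsilon)\widehat Z\}-\widetilde N|\le\sqrt{q/n}\;\widehat\sigma_j .
$$

Together with (A6), this shows that, almost surely on $\mathcal E$,

$$
\sqrt{\tau(1-\tau)}\,|\widehat\varrho_j-\varrho_j^*|\le A_2h+\sqrt{q/n}. \tag{A7}
$$

Finally, take $h=t\sqrt{\tau(1-\tau)}/(A_2+2)$, which is admissible for all $t$ up to some constant $t_0$. If $q\le nh^2$, then (A7) gives $|\widehat\varrho_j-\varrho_j^*|<t$ almost surely on $\mathcal E$. If $q>nh^2$, the right-hand side of (A4) exceeds one. In both cases, that right-hand side bounds $P(|\widehat\varrho_j-\varrho_j^*|\ge t)$. Since $K^2q=r_n^2L_n^3\,b_{2f}/(C_1b_{1f})$, the lemma follows. □

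**Proof of Theorem 1.** (i) For large $n$, we may take $t=Cr_nn^{-\kappa}\le t_0$ in Lemma A3. Since $|\widehat u_j-u_j^*|\le|\widehat\varrho_j-\varrho_j^*|$,

$$
P(|\widehat u_j-u_j^*|\ge Cr_nn^{-\kappa})\le2\exp(-c_0C^2L_n^{-3}n^{1-2\kappa})\qquad\text{for every }j. \tag{A8}
$$

Summing over $j$ proves the claim.

(ii) By (C6), $r_nL_n^{-d}\to0$, so Proposition 1 applies for large $n$. With (B4) and (C6), it gives $u_j^*\ge C_0\xi r_nn^{-\kappa}$ for all $j\in\mathcal M_*$. Such an index can be discarded only if $|\widehat u_j-u_j^*|\ge(C_0\xi/2)r_nn^{-\kappa}$. Apply (A8) with $C=C_0\xi/2$ and sum over $j\in\mathcal M_*$. □

**Proof of Theorem 2.** If $\max_j|\widehat u_j-u_j^*|<\nu_n/2$, every retained index has $u_j^*>\nu_n/2$. On this event, $|\widehat{\mathcal M}_{\nu_n}|\le2\nu_n^{-1}\sum_ju_j^*=O(r_n^{-1}n^{\kappa+\varsigma})$. Apply Theorem 1(i) with $C=\widetilde C_0/2$. □
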